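# On the Cost of Making Unambiguous Automata Good for MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unambiguous automata and good-for-MDPs (GfM) automata restrict nondeterminism in different ways, and both are used in probabilistic model checking. Schewe and Tang showed that passing from the first class to the second can require $\Omega(2^n)$ states. The standard translations ignore unambiguity and produce $O(3^n)$ states. We show that the correct base of the exponent is $2$. Every unambiguous Büchi automaton with $n$ states has an equivalent GfM Büchi automaton with $O(n^2 2^n)$ states, and $\Omega(n2^n)$ states are necessary in the worst case. This saving is not available to limit-deterministic Büchi automata, for which the worst-case cost remains $\Theta(3^n)$. Both lower bounds hold for one family of separating automata over six letters.

## 1 Introduction

A Büchi automaton is unambiguous if no word has two accepting runs. It is good for MDPs (GfM) if, on every finite Markov decision process, its choices can be made without look-ahead and without losing probability [6]. Unambiguous automata come out of the classical translation of LTL, and they suffice for analysing Markov chains [2]. GfM automata are the ones that can be used in a product with an MDP.

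Schewe and Tang [9] (see also [10]) compared the two classes. They gave unambiguous automata with $n+1$ states whose GfM equivalents need $2^n$ states, and set this against the $O(3^n)$ states of the known translations. These translations produce limit-deterministic automata [3, 5] or slim automata [6], and they work for every Büchi automaton. Does unambiguity make it cheaper to become GfM?

The witnesses of [9] cannot decide this, because they are safety and reachability automata, for which a subset construction is enough. The base $3$ has a different source. To verify a Büchi condition, the translations store a set $S$ of states together with the subset $T\subseteq S$ of those that have recently passed a final state. An unambiguous automaton can generate $\Theta(3^n)$ such pairs.

We show that almost all of these pairs can be discarded. For each $S$, at most $|S|(|S|-1)+2$ sets $T$ suffice, and they can be selected without knowing the MDP. An unambiguous automaton with $n$ states therefore has a GfM equivalent with at most
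$$(n^2-n+8)\,2^{n-2}$$
states (Theorem 9). For unambiguous generalised Büchi automata with $k$ acceptance sets, the bound grows by only $(k-1)n2^{n-1}$ (Corollary 10).

We then give separating automata $\mathcal U_n$ with $n\geq3$ states and six letters, for which every equivalent GfM Büchi automaton has at least
$$(n-1)\,2^{n-2}$$
states (Theorem 12). This raises the lower bound for separating automata by a linear factor, and it determines the cost up to a factor $O(n)$.

Our GfM automata continue to guess after they have seen a final state, and this is unavoidable. Every limit-deterministic Büchi automaton equivalent to $\mathcal U_n$, whether GfM or not, has at least $3^{n-1}-2^n+1$ states (Theorem 14).

Restricted ambiguity is known to make Büchi complementation cheaper [8, 4], and GfM automata can often be reduced after they have been built [13]. We are not aware of an earlier translation of unambiguous automata into GfM automata with a worst-case base below $3$. Our main combinatorial lemma adapts arguments of Trahtman [11] and Volkov [12] on synchronising automata. The probabilistic part builds on the cuts of Baier et al. [2].

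## 2 Preliminaries

### 2.1 Automata

A nondeterministic Büchi automaton (NBA) is a tuple $\mathcal A=(\Sigma,Q,q_0,\delta,F)$ with $\delta:Q\times\Sigma\to2^Q$. We extend $\delta$ to sets and finite words. Successor sets may be empty, so rejecting sinks are not counted. A run is accepting if it visits $F$ infinitely often. We write $\mathcal L(\mathcal A)$ for the language of $\mathcal A$, and $\mathcal L(q)$ for the language accepted from a state $q$.

An NBA is

- *unambiguous* if every word has at most one accepting run;
- *separating* if distinct states have disjoint languages;
- *limit-deterministic* if the final states, and all states reachable from them, have at most one successor per letter;
- *trim* if every state is reachable and has a nonempty language.

Trimming an automaton with a nonempty language preserves the first three properties.

A nonempty set $S\subseteq Q$ is *admissible* if $S\subseteq\delta(q_0,w)$ for some finite word $w$. A *step* $S\xrightarrow{\sigma}S'$ consists of an admissible set $S$, a letter $\sigma$, and a nonempty set $S'\subseteq\delta(S,\sigma)$. The set $S'$ is then admissible too. The following observation is standard.

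**Lemma 1.** *Let $\mathcal A$ be trim and unambiguous, and let $S$ be admissible. Distinct states of $S$ have disjoint languages. For every finite word $u$ and state $q$, at most one run on $u$ starts in $S$ and ends in $q$.*

*Proof.* Let $S\subseteq\delta(q_0,w)$. If two states of $S$ accept $\alpha$, then $w\alpha$ has two accepting runs. If two runs on $u$ lead from $S$ to $q$, then $wu\alpha$ has two accepting runs for any $\alpha\in\mathcal L(q)$. ∎

In a step $S\xrightarrow{\sigma}S'$, every state of $S'$ thus has exactly one *predecessor* in $S$.

### 2.2 Markov Chains and GfM Automata

An NBA is GfM if two optimal probabilities agree on every finite MDP: that of producing a word in its language, and that of producing an accepting run in the product [6]. We use the state-labelled formulation of [10], where a letter is seen before the successor on it is chosen. By [10, Theorem 3.1], it is equivalent to require agreement on all finite Markov chains, so we spell out only that case.

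A finite Markov chain (MC) $\mathcal M$ has an initial state $s_0$, transition probabilities $\mathsf P(s,s')$, and state labels $\ell(s)\in\Sigma$. Paths use only transitions of positive probability. A path $s_0s_1s_2\ldots$ produces the word $\ell(s_1)\ell(s_2)\ldots$. Skipping the first label is only a convenience: to move between the two conventions, prepend a dummy state or condition on $s_1$. We abbreviate (bottom) strongly connected component by (B)SCC.

A *strategy* for $\mathcal A$ on $\mathcal M$ chooses $q_i\in\delta(q_{i-1},\ell(s_i))$ as a function of $s_0\ldots s_i$. It *wins* if it builds an infinite accepting run. Let $\mathrm{PSem}^{\mathcal M}_{\mathcal A}$ be the probability that $\mathcal M$ produces a word in $\mathcal L(\mathcal A)$, and let $\mathrm{PSyn}^{\mathcal M}_{\mathcal A}$ be the maximal winning probability. This maximum is attained, because the product is a finite MDP with a Büchi objective [1].

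We always have $\mathrm{PSyn}^{\mathcal M}_{\mathcal A}\leq\mathrm{PSem}^{\mathcal M}_{\mathcal A}$, and $\mathcal A$ is GfM if and only if equality holds for all finite MCs.

## 3 Outline

Our main result is that

> an unambiguous Büchi automaton can be made GfM with only a quadratic factor on top of the $2^n$ states of a subset construction.

We start from a breakpoint construction that may forget. Its states are pairs $(S,T)$, where $T$ contains some of the states of $S$ that have passed a final state since the last breakpoint. A breakpoint occurs when $T=S$. Forgetting is always sound, and on a finite MC the automaton can afford to give up and try again. The problem is to find a small family of sets $T$ within which a breakpoint can still be reached.

We obtain this family in three steps.

1. We show that every admissible set $S$ contains an *anchor* $z$. While the set of states cycles from $S$ to $S$, a run from $z$ to $z$ through a final state cannot be accompanied by a second cyclic run.
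2. We rank pairs of simultaneous states by their SCC in a pair graph. This defines a chain of *balls* around each state of $S$, and these balls form our family. Repeating a cycle through an anchor and a final state lets a ball grow to all of $S$.
3. We show that, on almost every path that produces an accepted word, an MC offers such a cycle infinitely often.

For the lower bounds, we use an automaton that acts as a register whose cells are empty, fresh or stale. A GfM automaton has to know which cells are empty, and it has to be able to follow one fresh cell. A limit-deterministic automaton cannot keep guessing which cell will matter, so it has to follow all of them.

## 4 GfM vs Unambiguity

In Sections 4.2 and 4.3, we fix a trim unambiguous NBA $\mathcal A=(\Sigma,Q,q_0,\delta,F)$ with $n$ states. We first need a lemma about maps on a finite set.

### 4.1 A Game with Two Tokens

Let $X$ be a finite nonempty set. Suppose that, for each $x\in X$, we are given a map $e_x:X\to X$ that is idempotent, is not constant, and fixes $x$. Tokens are placed on elements of $X$. The *move* $x$ applies $e_x$ to all token positions, and a token *scores* if it stands on $x$ when this move is made.

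**Lemma 2.** *Two tokens can be placed and then moved forever so that they never share a position and both score infinitely often.*

The use of a minimal component of pairs, and of a shortest cycle in it, follows Trahtman [11]. Induction through the resulting quotient is in the spirit of Volkov [12].

*Proof.* We use induction on $|X|$. The assumptions cannot hold for $|X|=1$, so let $|X|\geq2$.

Consider the graph on ordered pairs of distinct elements that has an edge from $(a,b)$ to $(e_x(a),e_x(b))$ whenever these two images differ. Let $C$ be a BSCC of this graph, possibly a single vertex without edges. Every move sends a pair in $C$ either to a pair in $C$ or to two equal elements. Two tokens can be steered from any pair in $C$ to any other without meeting.

Now regard $C$ as a set of arcs on $X$. Call the connected components of the underlying undirected graph *classes*. There are fewer than $|X|$ classes. Every $e_x$ maps adjacent elements to adjacent or equal elements, and hence maps classes into classes.

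Call $x$ *left-active* if $e_x$ fixes some $y$ with $(x,y)\in C$, and *right-active* if $e_x$ fixes some $y$ with $(y,x)\in C$.

**Case 1: every class $K$ contains an element $x_K$ that is neither left- nor right-active.** The set $e_{x_K}(K)$ is connected, contains $x_K$, and consists of fixed points of $e_{x_K}$. It contains no neighbour of $x_K$, so it equals $\{x_K\}$. Being idempotent and not constant, $e_{x_K}$ has a second fixed point, which must lie outside $K$. The map that $e_{x_K}$ induces on classes is therefore idempotent, is not constant, and fixes $K$.

The induction hypothesis provides a play on the classes. Start two tokens on representatives of its initial classes, and replace each move $K$ by two consecutive moves $x_K$. The tokens are always in different classes. A token in $K$ is taken to $x_K$ by the first of the two moves and scores in the second.

**Case 2: there are a left-active element $x$ and a right-active element $x'$.** Let $(x,y)$ and $(y',x')$ be witnessing pairs in $C$. Steer the tokens to $(x,y)$ and make the move $x$. Then steer them to $(y',x')$ and make the move $x'$. Each token has scored, they have not met, and we can repeat.

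**Case 3: neither of the previous cases applies.** Then some class consists entirely of left-active elements or entirely of right-active elements. Reversing all pairs of $C$ gives another BSCC, so we may assume the former. Every element of this class has an outgoing arc, so $(X,C)$ contains a directed cycle. Let $h\geq2$ be the least length of such a cycle, and place $h$ tokens in order along one of this length.

A sequence of moves sends this cycle to a closed walk in which some arcs may have collapsed to points. If at least one arc survives, the walk contains a directed cycle. By minimality of $h$, all $h$ arcs then survive and all tokens have different positions.

Fix $(x,y)\in C$ with $e_x(y)=y$. Steer the first token and the next token on the cycle to $(x,y)$, and make the move $x$. Then do the same with the second token and the next token after it. One arc survives throughout each of these phases, so the tokens always form a cycle of length $h$. Repeating the two phases makes the first two tokens score infinitely often without meeting. ∎

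### 4.2 Anchors and Balls

The *pair graph* $H$ of $\mathcal A$ has the vertices $(S,x,y)$, where $S$ is admissible and $x,y$ are distinct states of $S$. It has an edge from $(S,x,y)$ to $(S',x',y')$ if there is a step $S\xrightarrow{\sigma}S'$ with $x'\in\delta(x,\sigma)$ and $y'\in\delta(y,\sigma)$. A vertex $(S,x,y)$ is *marked* if $x\in F$.

A state $z\in S$ is an *anchor* of $S$ if no closed walk of positive length in $H$ contains both a vertex of the form $(S,z,y)$ and a marked vertex.

**Lemma 3.** *Every admissible set has an anchor.*

*Proof.* Let $S\subseteq\delta(q_0,w)$ be admissible. For a word $u$ with $S\subseteq\delta(S,u)$, let $\pi_u:S\to S$ send $q$ to the state of $S$ from which $q$ is reached on $u$. This is well defined by Lemma 1, and $\pi_{uv}=\pi_u\circ\pi_v$.

Assume that $S$ has no anchor. For each $x\in S$, a witnessing closed walk gives a nonempty word $u_x$ such that

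- $S\subseteq\delta(S,u_x)$;
- some run on $u_x$ leads from $x$ to $x$ through $F$;
- some run on $u_x$ leads from a state $y\in S\setminus\{x\}$ to itself.

Powers of $u_x$ have the same properties, so we may assume that $e_x=\pi_{u_x}$ is idempotent. It fixes both $x$ and $y$, so Lemma 2 applies.

In the resulting play, some pair of positions $(a,b)$ with $a\neq b$ occurs infinitely often. Hence some finite sequence of moves $x_1,\ldots,x_j$ leads from $(a,b)$ back to $(a,b)$ and lets both tokens score. Put $v=u_{x_j}\cdots u_{x_1}$.

Read backwards, the trajectories of the tokens give runs on $v$ from $a$ to $a$ and from $b$ to $b$. A token that scores on $x$ contributes the run from $x$ to $x$ on $u_x$, which visits $F$. Thus $wv^\omega$ has two accepting runs, a contradiction. ∎

Number the SCCs of $H$ by $1,2,\ldots$ in a topological order, and let $\operatorname{rk}(S,x,y)$ be the number of the SCC of $(S,x,y)$. Ranks do not decrease along edges, and vertices of equal rank are in the same SCC.

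For $x\in S$ and an integer $\theta\geq0$, define the *ball*
$$B(S,x,\theta)=\{x\}\cup\{y\in S\setminus\{x\}\mid\operatorname{rk}(S,x,y)\leq\theta\}.$$
Let $\mathcal T_S$ consist of $\emptyset$ and all balls in $S$. The balls around a fixed $x$ form a chain from $\{x\}$ to $S$, so at most $|S|-1$ of them differ from $S$. Therefore
$$|\mathcal T_S|\leq|S|(|S|-1)+2. \tag{1}$$

A *loop at $(S,z)$* is a sequence of steps
$$S=S_0\xrightarrow{\sigma_1}S_1\xrightarrow{\sigma_2}\cdots\xrightarrow{\sigma_h}S_h=S,\qquad h\geq1,$$
together with a run $z=x_0,x_1,\ldots,x_h=z$ on $\sigma_1\cdots\sigma_h$ that visits $F$ and has $x_i\in S_i$ for all $i$.

**Lemma 4.** *Let $z$ be an anchor of $S$, and fix a loop at $(S,z)$. For every ball $B\neq\{z\}$ around $z$ in $S$, there are balls $B_i$ around $x_i$ in $S_i$ such that*
$$B_0\subsetneq B_h=B\qquad\text{and}\qquad B_i\subseteq\delta(B_{i-1},\sigma_i)\quad(1\leq i\leq h).$$

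*Proof.* We define $B_i=B(S_i,x_i,\theta_i)$ backwards. Let $\theta_h\geq1$ be the largest value of $\operatorname{rk}(S,z,y)$ for $y\in B\setminus\{z\}$, so that $B_h=B$.

Given $B_i$, let $Y$ be the set of predecessors of its states, with $x_{i-1}$ removed. Let $\theta_{i-1}$ be the largest value of $\operatorname{rk}(S_{i-1},x_{i-1},y)$ for $y\in Y$, or $0$ if $Y$ is empty. This ensures $B_i\subseteq\delta(B_{i-1},\sigma_i)$.

Each $y\in Y$ is the predecessor of some $y'\in B_i$. We have $y'\neq x_i$, since the only predecessor of $x_i$ is $x_{i-1}$. So $H$ has an edge
$$(S_{i-1},x_{i-1},y)\longrightarrow(S_i,x_i,y')$$
whose target has rank at most $\theta_i$. It follows that $\theta_0\leq\theta_1\leq\cdots\leq\theta_h$.

Assume that all these values are equal to some $\theta$. For each $i$, take such an edge whose source has rank $\theta$. Its target then has rank $\theta$ too. The SCC numbered $\theta$ thus contains an edge, a vertex $(S,z,y)$, and a marked vertex, since some $x_i$ is final. This is impossible for an anchor.

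Hence $\theta_0<\theta_h$, and $B_0$ omits a state of $B$ at which $\theta_h$ is attained. ∎

### 4.3 The GfM NBA $\mathcal G$

The states of $\mathcal G$ are the pairs $(S,T)$ with $S$ admissible and $T\in\mathcal T_S$. The initial state is $(\{q_0\},\emptyset)$, and the final states are the pairs $(S,S)$.

For a state $(S,T)$, put $T^\circ=\emptyset$ if $T=S$, and $T^\circ=T$ otherwise. There is a $\sigma$-transition from $(S,T)$ to a state $(S',T')$ if and only if
$$S\xrightarrow{\sigma}S'\text{ is a step}\qquad\text{and}\qquad T'\subseteq\delta(T^\circ,\sigma)\cup F.$$
In particular, every step can be taken with $T'=\emptyset$.

**Lemma 5.** *$\mathcal G$ recognises $\mathcal L(\mathcal A)$.*

*Proof.* If $q_0q_1q_2\ldots$ is an accepting run of $\mathcal A$, then the states $(\{q_i\},\{q_i\}\cap F)$ for $i\geq1$ continue the initial state to an accepting run of $\mathcal G$.

Conversely, let $(S_0,T_0)(S_1,T_1)\ldots$ be a run of $\mathcal G$ that is final exactly at the positions $i_1<i_2<\cdots$. Link each state of $S_{i+1}$ to its predecessor in $S_i$. This gives an infinite, finitely branching tree. By König's lemma it has an infinite branch, which is a run of $\mathcal A$.

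For $i_j<i\leq i_{j+1}$, induction on $i$ shows that the branch to any state of $T_i$ visits $F$ at a position in $(i_j,i]$. As $T_{i_{j+1}}=S_{i_{j+1}}$, the infinite branch visits $F$ in every interval $(i_j,i_{j+1}]$. ∎

**Lemma 6.** *Let $z$ be an anchor of $S$, and fix a loop at $(S,z)$. From every state $(S,T)$, the automaton $\mathcal G$ has a nonempty finite run that ends in a final state and whose letters and first components follow the loop, for at most $|S|$ traversals.*

*Proof.* Choose $j\in\{1,\ldots,h\}$ with $x_j\in F$. During the first traversal, use the second component $\emptyset$ at positions $1\leq i<j$, and $\{x_i\}$ at positions $i\geq j$. This traversal ends in $(S,\{z\})$.

Applying Lemma 4 repeatedly, beginning with $B=S$, gives a strictly decreasing chain of balls from $S$ to $\{z\}$. Use the corresponding sequences of balls in the opposite order. They lead from $(S,\{z\})$ to $(S,S)$ in at most $|S|-1$ further traversals.

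Cut the combined sequence at its first final state after the start. Its first transition is allowed for every $T$, because the new second component is a subset of $F$. All later transitions leave nonfinal states, for which $T^\circ=T$, so they are allowed too. ∎

It remains to find loops in a Markov chain. Fix a finite MC $\mathcal M$. Let $p(s,q)$ be the probability that the word produced from $s$ is in $\mathcal L(q)$, and call $q$ *live at $s$* if $p(s,q)>0$. Put $p(s,R)=\sum_{q\in R}p(s,q)$. By Lemma 1, $p(s,R)\leq1$ for admissible $R$.

Let $\mathcal N$ be the finite MC on the pairs $(s,R)$ in which $R$ is empty or admissible, and all states of $R$ are live at $s$. With probability $\mathsf P(s,s')$, it moves from $(s,R)$ to
$$\bigl(s',\ \{q'\in\delta(R,\ell(s'))\mid q'\text{ is live at }s'\}\bigr).$$

If $q'\in\delta(q,\ell(s'))$, then $p(s,q)\geq\mathsf P(s,s')\,p(s',q')$. Liveness thus propagates backwards. Along a finite path $(s,R)(s_1,R_1)\ldots(s_i,R_i)$ of $\mathcal N$, every run of $\mathcal A$ that starts in $R$ and ends in a live state therefore stays inside the second components.

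Together with Lemma 1, this shows that $p(s_i,R_i)$ is the conditional probability, given the path so far, that the whole word is accepted from a state of $R$. By Lévy's zero-one law, it converges almost surely to the indicator of that event. As it takes only finitely many values, we obtain:

> $(*)$ Almost surely, $p(s_i,R_i)$ is eventually $1$ if the word is accepted from a state of $R$, and eventually $0$ otherwise.

The next lemma is a variant of the fact that accepting recurrent components have cuts [2]. We include a direct proof.

**Lemma 7.** *Let $(s,S)$ lie in a BSCC of $\mathcal N$, and let $z\in S$. Some closed path of $\mathcal N$ from $(s,S)$ carries a loop at $(S,z)$.*

*Proof.* The event that the word from $s$ is in $\mathcal L(z)$ has positive probability. It is covered by countably many events of the following form: the MC takes a given nonempty finite path, on whose word $z$ can reach a given $f\in F$, and the remaining word is in $\mathcal L(f)$. One of these events has positive probability. Its path leads $\mathcal N$ to some $(s',S')$ with $f$ live at $s'$, so $f\in S'$.

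By $(*)$, some finite path leads from $(s',\{f\})$ to a pair $(s'',R)$ with $p(s'',R)=1$. The same path of $\mathcal M$ leads from $(s',S')$ to some $(s'',S'')$ with $R\subseteq S''$. All states of $S''$ are live and $p(s'',S'')\leq1$, so $R=S''$. Every state of $S''$ is therefore reached from $f$.

Finally, return from $(s'',S'')$ to $(s,S)$ within the BSCC. Along this last path, $z$ is reached from some state of $S''$. The three paths together carry a run from $z$ through $f$ to $z$ that stays inside the second components. ∎

**Lemma 8.** *$\mathcal G$ is GfM.*

*Proof.* Let $\mathcal M$ be a finite MC. We may assume $p(s_0,q_0)>0$. Start $\mathcal N$ in $(s_0,\{q_0\})$. It almost surely enters a BSCC, and the second components in a BSCC are either all empty or all nonempty. By $(*)$ and Lemma 5, $\mathrm{PSem}^{\mathcal M}_{\mathcal G}$ is the probability of entering a BSCC of the latter kind.

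In each such BSCC, fix a pair $(s,S)$, an anchor $z$ of $S$ (Lemma 3), and a closed path that carries a loop at $(S,z)$ (Lemma 7).

We use a strategy of repeated attempts, as in [9, Lemma 6]. It always keeps the first component of $\mathcal G$ equal to the current set of $\mathcal N$. Outside attempts, it chooses the second component $\emptyset$. Whenever $\mathcal N$ is at the fixed pair and no attempt is in progress, a new one begins. The strategy then follows the run from Lemma 6 for as long as $\mathcal N$ keeps repeating the fixed path. The attempt succeeds when a final state is reached. If $\mathcal N$ deviates earlier, the strategy chooses the second component $\emptyset$ and ends the attempt.

The strategy never blocks while the set of $\mathcal N$ is nonempty. Attempts have bounded length, so almost surely infinitely many are made in the BSCC. Their conditional probabilities of success, given the past, have a common positive lower bound. Almost surely, infinitely many succeed. Hence $\mathrm{PSyn}^{\mathcal M}_{\mathcal G}\geq\mathrm{PSem}^{\mathcal M}_{\mathcal G}$. ∎

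**Theorem 9.** *Every unambiguous NBA with $n$ states has an equivalent GfM NBA with at most $(n^2-n+8)2^{n-2}$ states. It can be constructed in time polynomial in $2^n$ and $|\Sigma|$.*

*Proof.* The empty language needs one state. Otherwise, trim the automaton and apply Lemmas 5 and 8. By (1), the number of states is at most
$$\sum_{S\subseteq Q}\bigl(|S|(|S|-1)+2\bigr)=n(n-1)2^{n-2}+2^{n+1}.$$
The construction requires only the admissible sets and a topological order of the SCCs of $H$, which has at most $n^22^n$ vertices. ∎

The translation of LTL naturally produces *generalised* Büchi automata, whose accepting runs visit each of the sets $F_1,\ldots,F_k$ infinitely often. Converting them to NBAs first would put $k$ into the exponent. Appendix A avoids this.

**Corollary 10.** *Every unambiguous generalised Büchi automaton with $n$ states and $k\geq1$ acceptance sets has an equivalent GfM NBA with at most $(n^2-n+8)2^{n-2}+(k-1)n2^{n-1}$ states.*

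### 4.4 The Separating NBA $\mathcal U_n$

Let $n\geq3$ and $m=n-1$. The states of $\mathcal U_n$ are the *cells* $1,\ldots,m$ and a state $f$, which is initial and is the only final state. Its six letters act as follows.

| Letter | Successors | All other states |
|---|---|---|
| $\mathsf{rot}$ | $i\mapsto\{i+1\}$ for $i<m$, and $m\mapsto\{1\}$ | stay in place |
| $\mathsf{swap}$ | $1\mapsto\{2\}$, $2\mapsto\{1\}$ | stay in place |
| $\mathsf{copy}$ | $1\mapsto\{1,2\}$, $2\mapsto\emptyset$ | stay in place |
| $\mathsf{del}$ | $1\mapsto\emptyset$ | stay in place |
| $\mathsf{new}$ | $f\mapsto\{f,1\}$, $1\mapsto\emptyset$ | stay in place |
| $\mathsf{test}$ | $1\mapsto\{f,1\}$ | have no successor |

**Lemma 11.** *$\mathcal U_n$ is separating and unambiguous.*

*Proof.* Take two accepting runs on the same word, from arbitrary states. If the word contains infinitely many tests, both runs are in cell $1$ before each of them. Otherwise, both eventually stay in $f$, since only a test leads from a cell to $f$. In either case, the runs agree infinitely often. Every state has at most one predecessor per letter, so they agree everywhere. ∎

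After a finite word, call a cell *empty* if no run reaches it. Otherwise, exactly one run does. The cell is then *fresh* if this run has been in $f$ after the most recent test, or if there has been no test, and it is *stale* otherwise.

The first four letters rotate, swap, copy and delete the contents of cells. The letter $\mathsf{new}$ makes cell $1$ fresh. A test *blocks* all runs if cell $1$ is empty. Otherwise, it leaves cell $1$ stale and all other cells empty. Call a test *good* if cell $1$ is fresh when it is read.

The run that passes two consecutive tests visits $f$ between them exactly when the second is good. Hence:

> $(**)$ A word with infinitely many tests is in $\mathcal L(\mathcal U_n)$ if and only if no test blocks and infinitely many tests are good.

The permutations of $m$ points and any one map with $m-1$ values generate all maps on these points [7]. Consequently, for each partial map $g$ from cells to cells, we can fix a nonempty word $\langle g\rangle$ over the first four letters that gives each cell $i$ the former content of cell $g(i)$. It empties cell $i$ if $g(i)$ is undefined.

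**Theorem 12.** *For $n\geq3$, every GfM NBA that recognises $\mathcal L(\mathcal U_n)$ has at least $(n-1)2^{n-2}$ states.*

*Proof.* Let $\mathcal B$ be such an automaton. As in [9], we use one MC for each subset. For a nonempty set of cells $S=\{i_1,\ldots,i_k\}$, define three words:

- $w_S=\mathsf{swap}\;\mathsf{new}\;\langle g\rangle$, where $g$ has domain $S$, maps $i_1$ to $1$, and maps the other cells of $S$ to $2$;
- $a_S=\langle i_1\mapsto i_k,\ i_2\mapsto i_1,\ \ldots,\ i_k\mapsto i_{k-1}\rangle$;
- $b_S=\langle1\mapsto i_k\rangle\;\mathsf{test}\;w_S$.

Read after a test that does not block, $w_S$ makes $i_1$ fresh, the rest of $S$ stale, and all other cells empty. The word $a_S$ shifts the contents of $S$ cyclically, and $b_S$ tests cell $i_k$ and starts again.

Let $\mathcal M_S$ produce the prefix $\mathsf{new}\;\mathsf{test}\;w_S$, followed by *blocks* chosen independently and uniformly from $\{a_S,b_S\}$. At each block boundary, exactly the cells of $S$ are nonempty. The test in a block $b_S$ never blocks. It is good exactly when the number of blocks $a_S$ since the previous test is $k-1$ modulo $k$.

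By $(**)$, the produced word is almost surely accepted. Fix a strategy for $\mathcal B$ on $\mathcal M_S$ that wins almost surely, and let $K_S$ be the set of states that it can reach at block boundaries.

*The sets $K_S$ are pairwise disjoint.* Assume that $q\in K_S\cap K_{S'}$ and $i\in S\setminus S'$. Choose $j$ such that $a_S^j$ moves the content of cell $i$ to cell $i_k$. After a history of $\mathcal M_S$ that leads to $q$, the continuation $a_S^jb_S$ has positive probability. So $\mathcal B$ accepts from $q$ some word that begins with $a_S^jb_S$. But $q$ is also reached on a word that leaves cell $i$ empty. The concatenation of these two words is accepted by $\mathcal B$ and contains a blocking test, a contradiction.

*We have $|K_S|\geq k$.* Assume that $|K_S|<k$. Take an accepting run built by the strategy on a word with infinitely many blocks $b_S$. Every good test after the prefix lies in a block that is preceded by at least $k-1$ consecutive blocks $a_S$. Two of the $k$ states at the boundaries of $k-1$ such blocks are equal. The run therefore has a cycle on $a_S^d$ there, with $1\leq d\leq k-1$.

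Insert one more copy of this cycle, and do so for each of these tests. The run remains accepting, but no test after the prefix is good any more. This contradicts $(**)$.

Thus $\mathcal B$ has at least $\sum_S|S|=m2^{m-1}$ states. ∎

## 5 GfM vs Limit-Determinism

We now show that no limit-deterministic translation can match Theorem 9. Let a monoid $N$ of words act on the right on a finite set. An element $d$ is *$N$-recurrent* if, for every $u\in N$, there is a $v\in N$ with $d\cdot uv=d$. We use the following standard fact.

**Lemma 13.** *The $N$-recurrent elements are closed under the action of $N$, and some word in $N$ sends every element to an $N$-recurrent one.*

*Proof.* The recurrent elements are those in the BSCCs of the action, so they are closed under it. Every element can be sent into a BSCC. Treat the elements in turn, each time appending a word that sends the current image of that element into a BSCC. ∎

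**Theorem 14.** *For $n\geq3$, every limit-deterministic NBA that recognises $\mathcal L(\mathcal U_n)$ has at least $3^{n-1}-2^n+1$ states.*

*Proof.* Let $\mathcal B$ be such an automaton, which we may assume to be trim. Let $D$ consist of its final states and the states reachable from them. Words act on $D\cup\{\bot\}$, where the absorbing element $\bot$ stands for a missing transition.

Let $N$ be the monoid of words over the first four letters on which $\mathcal U_n$ has runs from $1$ to $1$ and from $2$ to $2$. These words preserve the contents of cells $1$ and $2$. Take $u\in N$ from Lemma 13, put $c=\mathsf{swap}\;\mathsf{new}\;u$, and define two *rounds*
$$\alpha=c\;\mathsf{test},\qquad\beta=c\;\mathsf{swap}\;\mathsf{test}.$$
Read after a test that does not block, $c$ makes cell $1$ fresh and cell $2$ stale. Neither round blocks, and only the test of $\alpha$ is good.

Take $y\in\{\alpha,\beta\}^*$ from Lemma 13, now applied to the monoid $\{\alpha,\beta\}^*$. By $(**)$, the word
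$$\mathsf{new}\;\mathsf{test}\;(y\alpha)^\omega$$
is in the language. Fix an accepting run of $\mathcal B$ on it.

Once this run has entered $D$ and read a further complete copy of $y$, every round starts in a $\{\alpha,\beta\}^*$-recurrent state. Call these rounds *late*. Neither $\alpha$ nor $\beta$ sends such a state to $\bot$. The *middle state* $d$ of a late round, which is the state reached after $c$, therefore satisfies
$$d\cdot\mathsf{test}\neq\bot\qquad\text{and}\qquad d\cdot\mathsf{swap}\;\mathsf{test}\neq\bot. \tag{2}$$
It is also $N$-recurrent, because $c$ ends in $u$.

A *pattern* is a partial map from the cells onto $\{1,2\}$. There are $3^m-2\cdot2^m+1=3^{n-1}-2^n+1$ patterns. Assume that $D$ has fewer states than this.

Let $d$ be the middle state of any late round. For a pattern $g$ and cells $i,j$ with $g(i)=1$ and $g(j)=2$, the word $\langle g\rangle\langle1\mapsto i,2\mapsto j\rangle$ is in $N$. So some $v\in N$ satisfies
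$$d\cdot\langle g\rangle\,\langle1\mapsto i,2\mapsto j\rangle\,v=d.$$
In particular, $d\cdot\langle g\rangle\neq\bot$ for all patterns $g$. By our assumption, there are distinct patterns $g,g'$ with $d\cdot\langle g\rangle=d\cdot\langle g'\rangle$. For any $i,j,v$ chosen for $g$ as above, the word
$$t=\langle g'\rangle\,\langle1\mapsto i,2\mapsto j\rangle\,v$$
then also satisfies $d\cdot t=d$. It gives cells $1$ and $2$ the former contents of cells $g'(i)$ and $g'(j)$, and empties them where these values are undefined.

Suppose first that $g$ and $g'$ have different domains. By symmetry, we may assume that some cell is in the domain of $g$ only, and we choose it as $i$ or as $j$. Follow the run to the middle of the round and then read $t$. Cell $1$ or cell $2$ is now empty, so one of the continuations $\mathsf{test}$ and $\mathsf{swap}\;\mathsf{test}$ blocks $\mathcal U_n$. By (2), it leads $\mathcal B$ to a state, and this state has a nonempty language because $\mathcal B$ is trim. This is a contradiction.

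The two patterns thus have the same domain. By symmetry, we may choose $i$ with $g(i)=1$ and $g'(i)=2$. Read in the middle of the round, $t$ now makes cell $1$ stale while returning $\mathcal B$ to $d$.

Such a word $t$ exists for every late round. Insert it in the middle of each late round $\alpha$. This only inserts cycles into the accepting run, so $\mathcal B$ accepts the new word. But that word has infinitely many tests and only finitely many good ones, contradicting $(**)$. ∎

Every NBA with $n$ states has an equivalent limit-deterministic GfM automaton with $O(3^n)$ states ([5]; see [6, Theorem 1]). With Theorems 9, 12 and 14, we obtain:

**Corollary 15.** *For unambiguous NBAs with $n$ states, and also for separating ones, the worst-case size of a smallest equivalent GfM NBA lies between $\Omega(n2^n)$ and $O(n^22^n)$. If the target must be limit-deterministic, it is $\Theta(3^n)$, whether or not the target must also be GfM.*

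## 6 Conclusion

The exponential gap that Schewe and Tang found between unambiguous and GfM automata is, up to a polynomial factor, the largest there is. Once the current set of states is stored, an unambiguous Büchi condition costs at most a quadratic factor, and sometimes at least a linear one. Insisting on limit-determinism raises this factor to $\Theta((3/2)^n)$ in the worst case.

We leave open where between $n$ and $n^2$ the true factor lies. We also do not know whether the base $2$ can be retained when two accepting runs per word are allowed, since anchors need not exist in that case.

## A Proof of Corollary 10

Let $\mathcal A$ be trim and unambiguous, with acceptance sets $F_1,\ldots,F_k$. Lemma 1 is unchanged. A loop must now visit every $F_j$. A state $z$ is an anchor of $S$ if no closed walk of positive length through a vertex $(S,z,y)$ has middle components that meet every $F_j$.

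Lemmas 3 and 4 hold with the same proofs. In the first, the run from $x$ to $x$ on $u_x$ now visits every $F_j$. In the second, the SCC numbered $\theta$ contains a vertex with middle component in $F_j$ for each $j$. For Lemma 7, apply the first paragraph of its proof to $F_1,\ldots,F_k$ in turn, and continue from the last live state obtained.

We keep the states $(S,T)$ of $\mathcal G$, with the same initial and final states. We add nonfinal states $[S,x,j]$ for admissible $S$, $x\in S$ and $1\leq j<k$. There are at most $(k-1)n2^{n-1}$ of them. Write $[S,x,k]$ for $(S,\{x\})$. For each step $S\xrightarrow{\sigma}S'$, the $\sigma$-transitions now lead

- from every state with first component $S$ to $(S',\emptyset)$, and to $[S',x',1]$ for $x'\in S'\cap F_1$;
- from $[S,x,j]$ with $j<k$ to $[S',x',j]$ for $x'\in S'\cap\delta(x,\sigma)$, and also to $[S',x',j+1]$ if this $x'$ is in $F_{j+1}$;
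- from $(S,T)$ to every state $(S',T')$ with $T'\subseteq\delta(T^\circ,\sigma)$.

Consider the tree from Lemma 5. In a state $[S,x,j]$, the branch to $x$ has visited $F_1,\ldots,F_j$ since the previous final state. In a state $(S,T)$, every branch to $T$ has visited all $k$ sets since then. So every accepted word is in $\mathcal L(\mathcal A)$. Conversely, an accepting run of $\mathcal A$ can be followed with singleton first components, collecting $F_1,\ldots,F_k$ in order again and again.

In Lemma 6, replace the first traversal by $k$ traversals, and collect $F_j$ in the $j$th. This reaches $(S,\{z\})$ unless a final state is met earlier, and the balls then grow as before. The strategy of Lemma 8 applies with these runs, so the automaton is GfM. ∎
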